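# The Energy Cost of Bayesian Detection in Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how reliably $n$ sensors, scattered uniformly at unit density in a cube of dimension $d\ge2$, can test two hypotheses when they report over a tree of limited energy. Observations are conditionally i.i.d. with finite Kullback-Leibler divergences. Each link delivers one $D$-ary symbol without error, and a link of length $r$ costs $r^\nu$, where $\nu\ge1$. We optimize over all trees, of any height, and over all strategies. For an energy per sensor $B$ between a large constant and $n^{\nu/d}$, we show that, with high probability over the positions, the least Bayesian error probability is
$$\exp\Big\{-\Theta\Big(n\Big(\frac{\log B}{\log n}\Big)^{\kappa}\Big)\Big\},\qquad \kappa=\frac{\log (D/(D-1))}{\log\min\{d,\,1+d/\nu\}},$$
uniformly in $B$ and $D$. For a large fixed $B$, exponential decay is therefore possible if and only if $D$ is at least of order $\log\log n$. We then consider one-bit links and one-bit sensing, with $B=n^\beta$, and find the optimal error exponent exactly for every $\beta>0$ outside an explicit sequence of thresholds. It is a step function of $\beta$, and its values are the exponents of rapidly branching trees.

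**Index Terms:** Decentralized detection, energy scaling, error exponent, tree network, sensor networks.

## I. INTRODUCTION

We consider sensors that are spread over a region and must help a fusion center choose between hypotheses $H_0$ and $H_1$. A designer connects them by a directed tree, and each sensor passes one symbol from a finite alphabet to its successor. Long links use much energy. Short links force the data to be merged and requantized many times, and this loses information. Our aim is to find the least error probability that a given amount of energy can buy, when both the tree and the quantizers are free.

The two sides of this question have mostly been studied separately. On the detection side, the error exponent of the parallel configuration is found in [1]; see also [2]. Tay, Tsitsiklis and Win showed that bounded height trees often match it under the Neyman-Pearson criterion [3], but generally do not under the Bayesian criterion [4]. In [4], they computed the Bayesian exponent of *rapidly branching* trees, in which all in-degrees diverge, assuming one-bit messages and a common threshold at each level. Decay can be subexponential when the height is unbounded, as in tandems [5] and regular trees [6], [7]. For nonbinary messages, the converse in [6] requires the nodes to share one rule that satisfies irreducibility conditions.

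On the geometric side, [8] determines the order of the length of the shortest spanning tree of fixed height on random points. In [9], it is shown that aggregation along a minimum spanning tree gives centralized performance for independent observations, at bounded energy per sensor. Packets there have a fixed number of bits, and quantization errors are ignored. The two sides meet in the example that motivates [4].

**Example 1 (Sensors in the Unit Square).** Place $n$ sensors at random in the unit square. Let every link carry one bit and cost its length. The parallel configuration costs $\Theta(n)$. A two-hop design considered in [4] costs $\Theta(n^{2/3})$ and has a worse exponent. A minimum spanning tree costs only $\Theta(\sqrt n)$. This leaves open whether another tree or strategy improves on the two-hop design, and what can be achieved at a cost of order $\sqrt n$.

Our results answer both questions. For relay trees (in which only the leaves sense), the best exponent is the same at all total lengths from $n^{2/3+\epsilon}$ to $n^{1-\epsilon}$, and the two-hop design attains it. It drops at the lengths $n^{2/3},n^{4/7},n^{8/15},\dots$, and is constant at the powers of $n$ in between. When the total length is a large constant times $\sqrt n$, the best error probability over all trees and strategies is $\exp\{-\Theta(n/\log n)\}$. $\square$

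The rate $n/\log n$ has a simple explanation. At unit density, a group of $m$ sensors can afford to send its summary over a distance of about $m$, so the next group can have about $m^2$ sensors. About $\log_2\log n$ rounds of merging are needed, and each halves the exponent. The main work is to prove that nothing does better. A competing tree may be unbalanced, may have any height, may collect data gradually along long paths, and may use a different rule at every node. Moreover, the loss per round must be found exactly, because any constant-factor slack changes the power of $\log n$.

We measure a message by the area under its tradeoff curve between the two log-error probabilities. For one bit, this area is the product used by Kanoria and Montanari [6]. We bound its growth at a node for every alphabet size. We then show that a node can avoid a round of merging only by spending a disproportionate amount of energy.

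Section II gives the model. Section III develops the two bounds at a single node. Section IV proves the scaling law for all alphabets (Theorem 1), and Section V finds the exact exponent of one-bit networks (Theorem 2). Section VI concludes.

## II. PROBLEM FORMULATION

Fix an integer $d\ge2$ and a path-loss exponent $\nu\ge1$. We place $n$ sensors independently and uniformly in the cube of volume $n$ centered at the origin of $\mathbb R^d$. The fusion center $f$ is at the origin and makes no observation. The designer knows the positions. We write *w.h.p.* for an event about the positions whose probability tends to one.

Hypothesis $H_j$ has prior probability $\pi_j>0$, with probability measure $\mathbb P_j$ and expectation $\mathbb E_j$. Under $H_j$, the observations $X_v$ of the sensors are i.i.d. with law $\mathbb P_j^X$, whatever the positions.

**Assumption 1.** *The laws $\mathbb P_0^X$ and $\mathbb P_1^X$ are distinct, and the divergences $\mathrm{KL}(\mathbb P_0^X\|\mathbb P_1^X)$ and $\mathrm{KL}(\mathbb P_1^X\|\mathbb P_0^X)$ are finite.*

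This assumption is in force throughout. It makes the two laws equivalent, and we write $\mathcal L=d\mathbb P_1^X/d\mathbb P_0^X$.

A *network* is a tree $T$, directed towards $f$, on $f$ and any subset of the sensors. Its energy is
$$\operatorname{cost}(T)=\sum_{(u,v)\in T}|u-v|^\nu .$$
Let $T_v$ be the subtree rooted at $v$, and let $\operatorname{cost}(v)$ be the energy of $T_v$ together with the link leaving $v$, if there is one. The immediate predecessors of $v$ are called its *children*.

Each sensor $v$ in $T$ sends a message $Y_v$ that takes at most $D$ values, where $D\ge2$. The message is a function of $X_v$ and of the children's messages. The fusion center forms a decision $Y_f\in\{0,1\}$. These functions make up a *strategy*, with error probability
$$P_e=\pi_0\mathbb P_0(Y_f=1)+\pi_1\mathbb P_1(Y_f=0).$$
Randomization cannot lower the infimum of $P_e$, so we do not use it. The quantity of interest is
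$$R_D(n,B)=-\log\inf P_e,$$
where the infimum is over all networks with $\operatorname{cost}(T)\le Bn$ and all strategies. It is a function of the positions. Define
$$\theta=\min\Big\{d,\,1+\frac d\nu\Big\},\qquad \rho=1-\frac1D,\qquad \kappa=\frac{\log(1/\rho)}{\log\theta}.$$
Then $\theta>1$, $\theta^{-\kappa}=\rho$, and
$$\frac1{D\log\theta}\le\kappa\le\frac2{D\log\theta}\le\bar\kappa:=\frac1{\log\theta}.\tag{1}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d$, $\nu$, the priors, the observation laws, and any parameter that has been declared fixed. They never depend on $n$, $B$, $D$, the tree or the strategy.

We need only two properties of the positions. They are proved in Appendix A.

**Lemma 1.** *Fix $p\ge1$ and $\alpha>1$. The following hold w.h.p.*

*(i) There are numbers $\ell_v\ge1$, one for each sensor and for $f$, with $\sum_v\ell_v^p\le Cn$, such that every open ball centered at $v$ of radius $r>\ell_v$ contains at most $C_1r^d$ sensors, where $C_1=2\cdot6^d$.*

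*(ii) The points $z$ of $\alpha\mathbb Z^d$ in the cube can be matched to distinct sensors $s(z)$ with $\sum_z|z-s(z)|^p\le Cn$.*

Call a strategy *monotone* if all message alphabets are ordered and each $Y_v$ is a nondecreasing function of the children's messages and of an ordered, finite-valued function $Z_v$ of $X_v$. We take $Z_v$ to be constant if $v$ uses no observation, and we discard symbols of probability zero. The next lemma is a form of the standard optimality of likelihood ratio quantizers [2], [6].

**Lemma 2.** *Every strategy can be replaced by a monotone strategy on the same tree, with no larger error probability, in which nodes that ignored their observations still do so.*

*Proof:* Treat the nodes in order, from the leaves to the root. Let $\mathcal L_v$ be the likelihood ratio of the inputs of $v$. By conditional independence,
$$P_e=\mathbb E_0[c_0(Y_v)+c_1(Y_v)\mathcal L_v],$$
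where $c_j(y)$ is $\pi_j$ times the probability of error under $H_j$ when $v$ is forced to send $y$. Relabel the symbols so that $c_1$ is nonincreasing, and let $v$ send the smallest minimizer of $c_0(y)+c_1(y)\mathcal L_v$. No relabeling is needed at $f$.

This does not increase $P_e$, and it makes $Y_v$ nondecreasing in $\mathcal L_v$. Hence the likelihood ratio of $Y_v$ is nondecreasing in the symbol. The children already have this property, so $\mathcal L_v$ is nondecreasing in their messages and in $\mathcal L(X_v)$. Finally, $\mathcal L(X_v)$ is compared with only finitely many thresholds, and these define $Z_v$. $\blacksquare$

## III. LIMITS AT A SINGLE NODE

In this section, we fix a monotone strategy. We bound the information that a node can pass on, and the energy that it needs in order to hear from many weak children.

### A. The Area of a Message

A *staircase* is a set $U=F+\mathbb R_+^2$, where $F\subset\mathbb R_+^2$ is a finite set of *generators* that meets both axes. Let $A(U)$ be the area of $\mathbb R_+^2\setminus U$. Let $H(U)$ be the area of $\mathbb R_+^2\setminus\operatorname{conv}U$, and let $\Delta(U)=A(U)-H(U)$. Sums of sets are Minkowski sums.

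**Lemma 3.** *Let $U$ and $U'$ be staircases.*

*(i) $\sqrt{H(U+U')}\le\sqrt{H(U)}+\sqrt{H(U')}$ and $\Delta(U+U')\le\Delta(U)+\Delta(U')$.*

*(ii) If $U$ has at most $D$ generators, then $H(U)\le\rho A(U)$.*

*(iii) If $U$ has at most $D$ generators and $U\supseteq U'$, then for some $\mu\in[0,\sqrt\rho]$,*
$$\sqrt{A(U)}\le\mu\sqrt{H(U')}+\sqrt{1-\mu^2}\,\sqrt{\Delta(U')}.$$

The first inequality in (i) is the planar reversed Brunn-Minkowski inequality for coconvex sets [10]. Part (ii) is a planar counterpart of a bound on multiplicities of ideals due to Hanes [11]. Appendix B proves all three parts.

For a random variable $Y$ with values in a finite ordered set, let $U(Y)$ be the staircase generated by the points
$$\big(-\log\mathbb P_0(Y\ge y),\ -\log\mathbb P_1(Y\le y)\big).$$

The areas $A(U(Z_v))$ are bounded by a constant $A_0>0$ that depends only on the observation laws. Indeed, if $(a,b)\in\mathbb R^2_+\setminus U(Z_v)$, then some event $F=\{Z_v\ge y\}$ has $\mathbb P_0(F)<e^{-a}$ and $\mathbb P_1(F^c)<e^{-b}$. The first inequality gives
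$$\mathbb P_1(F)\le\omega(a):=e^{-a/2}+\mathbb P_1(\mathcal L>e^{a/2}).$$
The function $\omega$ is decreasing, and it is integrable on $\mathbb R_+$ by Assumption 1. Once $\omega(a)\le1/2$, we have $b\le2\omega(a)$. The symmetric argument bounds $a$ for large $b$. Thus $(a,b)$ lies in a fixed set of finite area.

We define the *strength* of node $v$ by
$$x_v=\sqrt{A(U(Y_v))/A_0}.$$
For a nonconstant binary message, the complement of $U(Y_v)$ is the rectangle $[0,a_v)\times[0,b_v)$, where
$$a_v=-\log\mathbb P_0(Y_v=1),\qquad b_v=-\log\mathbb P_1(Y_v=0).$$
For a constant message, we set $a_v=b_v=0$. In both cases,
$$-\log P_e\le\min\{a_f,b_f\}+C\le\sqrt{A_0}\,x_f+C.\tag{2}$$

When a node $v$ is under discussion, we number its children $u_1,\dots,u_k$ so that their strengths satisfy $x_1\ge\dots\ge x_k$, and we write $\mathbf x=(x_1,\dots,x_k)$. We put $U_i=U(Y_{u_i})$, $U_0=U(Z_v)$ and $x_0=\sqrt{A(U_0)/A_0}\le1$. At a leaf, we take $x_1=0$ and $U_1=\mathbb R_+^2$.

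**Proposition 1.** *At every node $v$,*
$$x_v\le x_0+\rho\|\mathbf x\|_1+(1-\rho)\|\mathbf x\|_2.\tag{3}$$
*Furthermore, for any $w\ge x_0+\sum_{i\ge2}x_i$,*
$$\operatorname{area}\big(U_1\setminus U(Y_v)\big)\le DA_0w^2,\qquad\text{and hence}\qquad x_v^2\le x_1^2+Dw^2.\tag{4}$$

*Proof:* Suppose that the input values $(y_0,\dots,y_k)$ produce the output $y$. If every input is at least the corresponding $y_i$, then $Y_v\ge y$. If every input is at most $y_i$, then $Y_v\le y$. By independence,
$$U(Y_v)\supseteq U_0+U_1+\dots+U_k.\tag{5}$$

Write $H(U_i)=\mu_i^2A(U_i)$, with $\mu_i\in[0,1]$. By Lemma 3(ii), we can take $\mu_i\le\sqrt\rho$ for $i\ge1$. Parts (i) and (iii) give, for some $\mu\le\sqrt\rho$,
$$x_v\le\mu\sum_{i\ge0}\mu_ix_i+\sqrt{1-\mu^2}\Big(\sum_{i\ge0}(1-\mu_i^2)x_i^2\Big)^{1/2}.$$
Removing the terms with $i=0$ lowers the right-hand side by at most $x_0$. If $\mathbf x\ne0$, split each remaining $x_i$ in the first sum into the nonnegative parts $x_i-x_i^2/\|\mathbf x\|_2$ and $x_i^2/\|\mathbf x\|_2$. The first parts contribute at most $\rho(\|\mathbf x\|_1-\|\mathbf x\|_2)$. By two applications of the Cauchy-Schwarz inequality, what is left is at most
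$$\mu\Big(\sum_{i\ge1}\mu_i^2x_i^2\Big)^{1/2}+\sqrt{1-\mu^2}\Big(\sum_{i\ge1}(1-\mu_i^2)x_i^2\Big)^{1/2}\le\|\mathbf x\|_2 .$$
This proves (3).

Next, let $U'=\sum_{i\ne1}U_i$. By Lemma 3(i),
$$A(U')/A_0\le\Big(\sum_{i\ne1}\mu_ix_i\Big)^2+\sum_{i\ne1}(1-\mu_i^2)x_i^2\le w^2.$$
The set $U_1\setminus(U_1+U')$ is covered by the translates of $\mathbb R_+^2\setminus U'$ by the at most $D$ generators of $U_1$. Together with (5), this gives (4). $\blacksquare$

By (3) and induction, $x_v$ is at most the number of sensors in $T_v$.

### B. The Cost of Many Weak Children

**Lemma 4.** *Suppose that the conclusion of Lemma 1(i) holds. Let $\tau\ge1$, and let $I$ be a set of children of $v$ whose strengths are each less than $\tau$ and sum to at least $W>0$. Put $W'=W/(2+2\log_2\tau)$. Then*
$$\ell_v^d\ge c\,\frac{W'}\tau\qquad\text{or}\qquad\sum_{u\in I}\operatorname{cost}(u)\ge c\,W'\Big(\frac{W'}{\tau^\theta}\Big)^{\nu/d}.$$

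*Proof:* Group the strengths into the ranges $[0,2),[2,4),[4,8),\dots$. Some range yields an integer $m\le\tau$ and $k$ children in $I$, each with at least $m$ sensors in its subtree, such that $km\ge W'$. If $k\le2C_1\ell_v^d$, the first alternative holds. Assume otherwise.

The ball of radius $(k/2C_1)^{1/d}$ around $v$ contains at most half of these $k$ children. The links from the others cost at least
$$c\,k^{1+\nu/d}=c\,km\,\big(km/m^{1+d/\nu}\big)^{\nu/d}.$$

For a second bound, choose in each of the $k$ subtrees a connected set of $m$ sensors that contains the child. The ball of radius $r=(km/2C_1)^{1/d}$ around $v$ contains at most $km/2$ sensors. At least $k/2$ of the sets therefore have a point outside it. Such a point reaches $v$ in at most $m$ hops, which by convexity cost at least $m^{1-\nu}r^\nu$. The total is at least
$$c\,km\,(km/m^d)^{\nu/d}.$$

One of the two bounds is $c\,km(km/m^\theta)^{\nu/d}$, and the second alternative follows. $\blacksquare$

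## IV. THE SCALING LAW

In this section, we determine $R_D(n,B)$ up to constant factors. The budget ranges from the order of a minimum spanning tree to the order of the parallel configuration.

**Theorem 1.** *Suppose that Assumption 1 holds. There are constants $B_0\ge2$ and $c,C>0$ such that w.h.p., simultaneously for all $D\ge2$ and all $B\in[B_0,n^{\nu/d}]$,*
$$c\,n\Big(\frac{\log B}{\log n}\Big)^\kappa\le R_D(n,B)\le C\,n\Big(\frac{\log B}{\log n}\Big)^\kappa.$$
*The lower bound is attained by a relay tree.*

### A. Proof of the Upper Bound

Apply Lemma 1(i) with $p=2d\theta/(\theta-1)$. Fix a network with $\operatorname{cost}(T)\le Bn$ and a monotone strategy. Define the *resources* of a node by
$$r_v=\sum_{u\in T_v}\ell_u^p+\frac{\operatorname{cost}(v)}B.$$
Then $r_v\ge x_v$ and $r_f\le Cn$. Let $s=4e^{\bar\kappa}DB^{d/\nu}$, and define
$$\chi(y)=3\log(1+y^{1/3}),\qquad g(x)=\exp\{\kappa\chi(\log_s^+x)\},\qquad\Phi(x)=\int_0^xg,$$
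where $\log_s^+x=\log_s\max\{1,x\}$. The function $g$ is nondecreasing, and $g(x)\ge(\log_s^+x)^\kappa$. Since $\chi'(y)\le1/y$ and $\log s\ge\kappa$, the ratio $g(x)/x$ is nonincreasing for $x\ge s$.

We show by induction from the leaves that, for a suitable constant $C_*$,
$$\Phi(x_v)\le C_*r_v.\tag{6}$$
At a node $v$, put
$$w=1+\sum_{i\ge2}x_i,\qquad y=\log_sw,\qquad\bar g=g(sw),\qquad r'=\ell_v^p+\sum_{i\ge2}r_{u_i}.$$
Note that $r'\ge w$ and $\bar g\le C(1+y)^{\bar\kappa}$. It suffices to prove that
$$\Phi(x_v)-\Phi(x_1)\le C_*r',\tag{7}$$
and we may assume that $x_v>x_1$. If $x_v\le sw$, then (3) gives
$$\Phi(x_v)-\Phi(x_1)\le(x_v-x_1)\bar g\le w\bar g.\tag{8}$$
If $x_v>sw$, then (4) gives $x_v-x_1\le Dw^2/x_v$, so
$$\Phi(x_v)-\Phi(x_1)\le Dw^2\frac{g(x_v)}{x_v}\le\frac Ds\,w\bar g\le\frac{w\bar g}4.\tag{9}$$

Fix $K\ge2$ with $(K\theta-2)\nu/d\ge3+\nu/d$, and set
$$\eta=s^{-\sqrt y},\qquad\tau=\eta^Kw^{1/\theta}.$$
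We claim that there is a $y_0\ge1$, depending only on $d$ and $\nu$, such that the following hold for $y\ge y_0$:
$$\tau\ge1,\qquad 2+2\log_2\tau\le1/\eta,\tag{10}$$
$$\Phi(x)\ge\Big(\frac{1+\rho}2+4\eta\Big)\bar gx\quad\text{for }x\ge\eta^2w,\tag{11}$$
$$\Phi(x)\ge(\rho+4\eta)\bar gx\quad\text{for }x\ge\tau.\tag{12}$$
The inequalities (10) follow from $w=s^y$ and $s\ge4$. For the others, the expansion $\chi(y)=\log y+3y^{-1/3}+O(y^{-2/3})$ gives
$$\chi(y+1)-\chi(y-3\sqrt y)=O(y^{-1/2}),$$
$$\chi(y+1)-\chi\big(y/\theta-(K+1)\sqrt y\big)=\log\theta-3(\theta^{1/3}-1)y^{-1/3}+O(y^{-1/2}).$$
Using (1), we obtain for large $y$
$$\frac{g(\eta^3w)}{\bar g}\ge1-\frac{Cy^{-1/2}}D,\qquad\frac{g(\eta\tau)}{\bar g}\ge\rho+\frac{cy^{-1/3}}D.$$
Now (11) and (12) follow from $\Phi(x)\ge(1-\eta)xg(\eta x)$ and $\eta\le4^{-\sqrt y}/D$.

When $y\ge y_0$, call a child $u_i$ with $i\ge2$ *weak* if $x_i<\tau$, *strong* if $x_i\ge\eta^2w$, and *medium* otherwise. We consider three cases.

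*Case 1: $y<y_0$.* Then $w\bar g\le Cw\le Cr'$, and (8)-(9) give (7) if $C_*$ is large enough.

*Case 2: $y\ge y_0$, and the weak strengths sum to at least $\eta w$.* Apply Lemma 4 with $W=\eta w$. By (10), $W'\ge\eta^2w$. In the first alternative, $\ell_v^d\ge cw^{1-1/\theta}$, so $\ell_v^p\ge cw^2\ge cw/\eta$. In the second, the weak children cost at least
$$c\,w\,\eta^{2-(K\theta-2)\nu/d}\ge c\,w\,\eta^{-1-\nu/d}\ge c\,Bw/\eta,$$
because $\eta^{-1}\ge s\ge B^{d/\nu}$. Either way,
$$r'\ge cw/\eta\ge cw4^{\sqrt y}\ge cw\bar g,$$
and (8)-(9) give (7) if $C_*$ is large enough. The constants in Cases 1 and 2 do not involve $C_*$, so these two cases fix its value.

*Case 3: $y\ge y_0$, and the weak strengths sum to less than $\eta w$.* Let $w_M$ and $w_S$ be the total strengths of the medium and the strong children. Since $1\le\eta w$ and $\eta\le1/4$, we have $w_M+w_S\ge w/2$. The squares of the weak and medium strengths sum to at most $\eta^2w^2$, and those of the strong strengths sum to at most $x_1w_S$. Hence
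$$\|\mathbf x\|_2\le x_1+w_S/2+\eta w.$$
By (3),
$$x_v-x_1\le\rho w_M+\frac{1+\rho}2w_S+2\eta w\le(\rho+4\eta)w_M+\Big(\frac{1+\rho}2+4\eta\Big)w_S.$$
The last expression is also at least $w/4$. Whichever of (8) and (9) applies, (11)-(12) and the induction hypothesis now give
$$\Phi(x_v)-\Phi(x_1)\le\sum_{i\ge2}\Phi(x_i)\le C_*r'.$$
This completes the proof of (6).

If $x_f\ge2\sqrt n$, then $\Phi(x_f)\ge(x_f/2)g(\sqrt n)$. Therefore
$$x_f\le2\sqrt n+Cn(\log s/\log n)^\kappa.$$
We have $\log s\le C\log(eD)\log B$, and $(\log(eD))^\kappa\le C$ by (1). The upper bound follows from (2) and Lemma 2. $\blacksquare$

### B. Hierarchical Networks

Our networks follow the recursive subdivision of [8]. When $\nu>1$, long links must also be broken into short hops. Each forwarding node can serve only one message, so the routes have to be vertex-disjoint.

Fix $\alpha>1$ and an integer $G\ge2$, and let $N=\lfloor n^{1/d}/\alpha\rfloor-1$. Call positive integers $L_1<\dots<L_h\le N$ *admissible* if $G$ divides $L_1$, each $L_j$ divides $L_{j+1}$, and $L_j\ge2\cdot4^jG$ for $j<h$. Put $n_0=1$ and $n_j=(1-G^{-d})L_j^d$.

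A *hierarchy* with these parameters is a relay tree whose merging nodes, called *heads*, lie on levels $1,\dots,h$. The only head of level $h$ is $f$. A level 1 head receives the messages of $n_1$ leaves. For $j\ge2$, a level $j$ head receives the messages of $n_j/n_{j-1}$ heads of level $j-1$, through nodes that only forward.

**Proposition 2.** *W.h.p., for every admissible sequence, the sensors support a hierarchy of energy at most*
$$Cn\Big[L_1^\nu+\sum_{j=1}^{h-1}4^{jd\nu}(\log L_{j+1})(\sigma_j+\sigma_j^\nu)\Big],\qquad\sigma_j=\frac{L_{j+1}}{L_j^\theta}.\tag{13}$$

The proof is in Appendix C.

For the quantizers, we use the Bhattacharyya distance
$$J(Y)=-\log\sum_y\sqrt{\mathbb P_0(Y=y)\mathbb P_1(Y=y)},$$
which is additive over independent messages. The factor $1-1/D$ below also appears in the scheme of [6] for regular trees.

**Lemma 5.** *A finite-valued input with Bhattacharyya distance $J<\infty$ has a $D$-ary quantization with distance at least $(1-1/D)J-\log D$.*

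*Proof:* Let $S$ be the log-likelihood ratio, so that $\mathbb E_0e^{S/2}=\mathbb E_1e^{-S/2}=e^{-J}$. Cut the range of $S$ at the points $-2J+4Ji/D$, for $1\le i<D$, and number the cells $0,\dots,D-1$. By Markov's inequality, cell $i$ has probability at most $e^{-2Ji/D}$ under $H_0$ and at most $e^{-2J(D-1-i)/D}$ under $H_1$. Each of the $D$ geometric means is at most $e^{-(1-1/D)J}$. $\blacksquare$

### C. Proof of the Lower Bound

Take $\alpha=G=2$, and fix $K$ with $\theta^{K-1}>4^{d\nu}$. Let $L_1$ be the largest even integer not exceeding $B^{1/(2\nu)}$. As long as $L_j\le N/2$, put
$$L_{j+1}=L_j\min\big\{\lfloor L_j^{\theta-1}(\log L_j)^{-K}\rfloor,\ \lfloor N/L_j\rfloor\big\},$$
and let $h$ be the first index with $L_h>N/2$. The second term can attain the minimum only at the last step. If $B_0$ is large, the first term is at least 4, and the sequence is admissible.

Let $\lambda_j=\log L_j$. Then $\lambda_j\le\theta^{j-1}\lambda_1$, and $\lambda_{j+1}\ge\theta\lambda_j-K\log\lambda_j-1$ for $j+1<h$. Dividing by $\theta^j$ and summing, we obtain, for large $B_0$,
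$$\lambda_j\ge\theta^{j-1}\lambda_1/2\qquad(j<h).$$
Since $\sigma_j\le\lambda_j^{-K}$, the sum in (13) is bounded by a constant. The energy is thus at most $Cn\sqrt B\le Bn$. The same estimate on $\lambda_j$ gives $\theta^h\le C\log n/\log B$, so
$$\rho^h=\theta^{-\kappa h}\ge c(\log B/\log n)^\kappa.\tag{14}$$

Let all leaves use a fixed one-bit quantizer with distance $J_0>0$. For $j<h$, let the level $j$ heads use Lemma 5 with $D_j=\min\{D,2^j\}$ symbols, and let $J_j$ be the distance of their messages. With $\rho_j=1-1/D_j\ge1/2$,
$$\frac{J_j}{n_j}\ge\rho_j\frac{J_{j-1}}{n_{j-1}}-\frac j{n_j}.$$
We have $n_j\ge16^{j-1}n_1$ for $j<h$, and $\rho_j\ge\rho(1-2^{-j})$. For large $B_0$, it follows that
$$\frac{J_{h-1}}{n_{h-1}}\ge\Big(J_0-\sum_{j<h}\frac{j2^j}{n_j}\Big)\prod_{j<h}\rho_j\ge\frac{J_0}8\rho^{h-1}.$$
The Bayes rule at $f$ has $-\log P_e\ge n_hJ_{h-1}/n_{h-1}$, and $n_h\ge cn$. Together with (14), this completes the proof of Theorem 1. $\blacksquare$

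Because the constants do not depend on $D$, Theorem 1 and (1) also give the message length needed for exponential decay.

**Corollary 1.** *Suppose that Assumption 1 holds. Fix $B\ge B_0$, and let $D_n\ge2$. There is a $c>0$ such that $R_{D_n}(n,B)\ge cn$ w.h.p. if and only if $\liminf_nD_n/\log\log n>0$.*

Thus $\log_2\log\log n+O(1)$ bits per link are necessary and sufficient. In particular, the quantization errors neglected in [9] matter at the level of the Bayesian exponent. On a tree with bounded energy per sensor and one packet of fixed length per link, that exponent is zero.

## V. THE EXACT EXPONENT OF ONE-BIT NETWORKS

When $B=n^\beta$, Theorem 1 gives exponential decay. We now find its rate for $D=2$ and *one-bit sensing*. This means that each sensor $v$ uses its observation only through one bit $\gamma_v(X_v)$, where $\gamma_v$ is chosen in advance and may differ between sensors. Every relay tree with one-bit links is of this kind. Let $R^{\rm bit}(n,B)$ be defined like $R_2(n,B)$, with this restriction.

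For $a,b\ge0$ and real $t\ge0$, define
$$V_t(a,b)=\max_{0\le\delta\le1}\min\{\delta^ta,(1-\delta)^tb\}=\min_{0\le\delta\le1}\{\delta^{t+1}a+(1-\delta)^{t+1}b\}.\tag{15}$$
Thus $V_0=\min\{a,b\}$. For $t,a,b>0$, both optima occur where $\delta^ta=(1-\delta)^tb$, and $V_t=(a^{-1/t}+b^{-1/t})^{-t}$. The function $V_t$ is continuous, nondecreasing and homogeneous of degree one in $(a,b)$. Since $2^tV_t$ is the power mean of order $-1/t$,
$$V_{t'}\le V_t\le2^{t'-t}V_{t'}\quad(t\le t'),\qquad V_t(a,b)\le\min\{a,b\}.\tag{16}$$

For a one-bit quantizer $\gamma$, let $\mathbb P_j^\gamma$ be the law of its output under $H_j$. Let $\mathbb Q^{\gamma,\lambda}$ be the law proportional to $(\mathbb P_0^\gamma)^{1-\lambda}(\mathbb P_1^\gamma)^\lambda$. For $h\ge1$, set
$$E_h=\sup_{\gamma,\ \lambda\in[0,1]}V_{h-1}\big(\mathrm{KL}(\mathbb Q^{\gamma,\lambda}\|\mathbb P_0^\gamma),\ \mathrm{KL}(\mathbb Q^{\gamma,\lambda}\|\mathbb P_1^\gamma)\big).$$
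Up to sign, $E_1$ is the parallel exponent of [1]. For $h\ge2$, $E_h$ is the exponent found in [4, Theorem 3] for rapidly branching trees of height $h$ with common thresholds. The sequence $E_h$ is positive. It is strictly decreasing, because nearly optimal pairs lie in a compact subset of $(0,\infty)^2$, on which $V_h<V_{h-1}$.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\beta_0=\infty$, and let*
$$\beta_h=\frac\nu d\cdot\frac{\theta-1}{\theta^h-1},\qquad h\ge1.$$
*If $\beta_h<\beta<\beta_{h-1}$, then $R^{\rm bit}(n,n^\beta)/n\to E_h$ in probability.*

Within each of these ranges, neither a greater height, nor unbalanced branching, nor unequal quantizers can improve on the exponent of [4]. For $d=2$ and $\nu=1$, the total length in the unit square is $n^{1/2+\beta}$, which gives the thresholds in Example 1.

We first prove a lemma. Write $V_t(v)=V_t(a_v,b_v)$, and note that $V_t(v)\le Cx_v$. The ordering argument in part (i) adapts one in [6].

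**Lemma 6.** *Consider a monotone strategy on a relay tree with one-bit links, and let $t\ge0$.*

*(i) If $v$ is not a leaf and its children are divided into two sets $I$ and $I'$, then*
$$V_t(v)\le\sum_{u\in I}V_t(u)+\sum_{u\in I'}V_{t+1}(u)+\max_{u\in I'}V_{t+1}(u),$$
*where an empty maximum is zero.*

*(ii) If $v$ is not a leaf, $x_v>0$ and $w_v=\sum_{i\ge2}x_i$, then $V_t(v)\le V_t(u_1)+Cw_v^2/x_v$.*

*(iii) For each $\epsilon>0$, there is a $C_\epsilon$ such that every node $v$ with $l$ leaves in its subtree satisfies $V_{h-1}(v)\le(E_h+\epsilon)l+C_\epsilon$.*

*Proof:* (i) Constant messages may be dropped. Number the children in $I'$ as $1,\dots,q$. Define $\delta_i$ by
$$\delta_i^{t+1}a_i=(1-\delta_i)^{t+1}b_i=V_{t+1}(i),$$
and order the children so that $\delta_1\ge\dots\ge\delta_q$. The sum $U'$ of their staircases contains the points $(\sum_{i\le j}a_i,\sum_{i>j}b_i)$ for $0\le j\le q$.

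Suppose that $(a,b)\in\mathbb R_+^2\setminus U'$. There is then a first $j$ with $a<\sum_{i\le j}a_i$, and for this $j$ we have $b<\sum_{i\ge j}b_i$. By (15),
$$V_t(a,b)\le\delta_j^{t+1}a+(1-\delta_j)^{t+1}b\le\sum_{i=1}^qV_{t+1}(i)+V_{t+1}(j).$$
Also, a point outside $U(Y_u)$ has $V_t\le V_t(u)$. Now take a point $z$ at which $V_t$ exceeds the right-hand side of (i). By homogeneity, $z$ is a sum of multiples of itself, one in $U'$ and one in each $U(Y_u)$ with $u\in I$. By (5), $z\in U(Y_v)$. Points outside $U(Y_v)$ approach $(a_v,b_v)$ unless $Y_v$ is constant, and (i) follows.

(ii) By (4), $(a_v-a_{u_1})b_v\le2A_0w_v^2$. Hence $a_{u_1}\ge(1-2w_v^2/x_v^2)a_v$, and likewise for $b$. It follows that $V_t(v)-V_t(u_1)\le2w_v^2V_t(v)/x_v^2$.

(iii) Let $V=V_{h-1}(v)$, which we may assume to be positive. Consider a leaf with quantizer $\gamma$. As $\lambda$ goes from 0 to 1, the pair of divergences in the definition of $E_h$ moves continuously from one axis to the other. For some $\lambda$, it is a nonnegative multiple of $(a_v,b_v)$, and the multiplier is at most $E_h/V$. Let $\mathbb Q$ be the product, over the $l$ leaves, of the laws so chosen. By symmetry, assume that $\mathbb Q(Y_v=1)\ge1/2$.

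Let $S_i$ be the log-likelihood ratio of $\mathbb Q$ to $\mathbb P_0$ for the bit of leaf $i$. Under $\mathbb Q$, these variables are independent, with means at most $E_ha_v/V$. Let $M>0$. If $S_i(y)>M$, then $\mathbb P_0^\gamma(y)<e^{-M}$. Also $\mathbb Q^{\gamma,\lambda}(y)\le\mathbb P_1^\gamma(y)$, because a tilted law on two points lies between the original laws. The log-sum inequality gives
$$\mathbb E_{\mathbb Q}(S_i-M)^+\le\sup\{\mathbb E_1[\log^+\mathcal L;F]:\mathbb P_0^X(F)\le e^{-M}\}.$$
By Assumption 1, we can choose $M$ to make this at most $\epsilon/16$. Moreover, $\mathbb E_{\mathbb Q}\min\{S_i,M\}^2\le M^2+1$, since $q\log^2q\le1$ on $[0,1]$.

By the Markov and Chebyshev inequalities, with $\mathbb Q$-probability at least $3/4$,
$$\sum_iS_i\le lE_ha_v/V+\epsilon l/2+\sqrt{8l(M^2+1)}.$$
Changing measure on the intersection of this event with $\{Y_v=1\}$, we get $a_v\le lE_ha_v/V+\epsilon l+C_\epsilon$. Multiplying by $V/a_v\le1$ proves (iii). $\blacksquare$

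*Proof of Theorem 2:* We regard $h$ and $\beta$ as fixed.

*Achievability.* Fix $\alpha$ and $G$, and let $\xi_j=(\theta^j-1)/(\theta^h-1)$. Put $L_1=G\lfloor N^{\xi_1}/G\rfloor$ and $L_{j+1}=L_j\lfloor N^{\xi_{j+1}}/L_j\rfloor$. For large $n$, this sequence is admissible and $L_j\sim N^{\xi_j}$. Since $\xi_{j+1}-\theta\xi_j=\xi_1$, the bound (13) is $O(n^{1+\beta_h}\log n)$, which is within the budget. The number of leaves is $(1-G^{-d}+o(1))\alpha^{-d}n$.

Fix $\gamma$ and $\lambda\in(0,1)$, and let $(a,b)$ be the corresponding pair of divergences. By the Chernoff bound, a likelihood ratio test at a level 1 head has error probabilities at most $e^{-n_1a}$ and $e^{-n_1b}$. Let every higher head send 1 when at least a fraction $\delta$ of its inputs are 1. With $k$ inputs whose error probabilities are at most $q_0$ and $q_1$, its own are at most $2^kq_0^{\delta k}$ and $2^kq_1^{(1-\delta)k}$.

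Since $n_1\to\infty$, the two exponents per leaf at $f$ are at least $\delta^{h-1}a-o(1)$ and $(1-\delta)^{h-1}b-o(1)$. We optimize over $\delta$, $\gamma$ and $\lambda$, and then let $\alpha\downarrow1$ and $G\to\infty$.

*Converse.* Give each sensor a new leaf at its own position, which supplies its sensing bit over a link of zero cost. This yields a relay tree with at most $n$ leaves, and by Lemma 2 we may assume that the strategy is monotone. The number of nodes in any ball has at most doubled, so Lemma 4 holds with different constants. If $h=1$, the result follows from (2) and Lemma 6(iii). Assume that $h\ge2$.

At a non-leaf node, $x_0=0$ and $\|\mathbf x\|_2\le x_1+w_v/2$. Hence (3) gives $\|\mathbf x\|_1-x_v\ge w_v/4$. Summing over the non-leaf nodes, we obtain
$$\sum_vw_v\le4n.\tag{17}$$

We next assign to each strength an index $t$. Choose $\sigma$ with
$$\frac{\beta d}\nu<\sigma<\frac{\theta-1}{\theta^{h-1}-1},$$
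and let
$$\phi(x)=\log_\theta\Big(1+\frac{(\theta-1)\log^+x}{\sigma\log n}\Big).$$
Then $\phi(n^\sigma x^\theta)=\phi(x)+1$ for $x\ge1$, and $\phi(n)$ is a constant greater than $h-1$. Choose $\zeta\in(0,1/2)$ with $h-1+2\zeta<\phi(n)$. Let $F$ start at $h-1$, decrease linearly by 1 on each interval $[j+\zeta,j+2\zeta]$, $1\le j<h$, and be constant elsewhere. It drops by at most 1 over any interval of unit length. Thus $t(x)=F(\phi(x))$ has the following properties, for some constant $\xi>0$:

- (a) $0\le t(x)-t(x')\le C\log(x'/x)/\log n$ for $0<x\le x'$.
- (b) $t(x)\le t(x')+1$ if $x\ge1$ and $x'\le n^\sigma x^\theta$.
- (c) $t(x)=h-1$ for $x\le n^{\sigma+\xi}$, and $t(x)=0$ for $x\ge n^{1-\xi}$.

Let $\Psi(v)=V_{t(x_v)}(v)$. By (a) and (16), for every child $u$ of $v$,
$$V_{t(x_v)}(u)\le\Psi(u)+C\,\frac{x_u\log^+(x_v/x_u)}{\log n},\tag{18}$$
where the last term is zero if $x_u=0$. Put $\eta=1/\log n$. For $u=u_1$, the last term is at most $C\eta w_v$, because $x_v\le x_1+w_v$.

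Call $v$ *terminal* if $x_v\le n^{\sigma+\xi}$. All leaves are terminal. At a nonterminal node, put $\tau=(x_vn^{-\sigma})^{1/\theta}\ge n^{\xi/\theta}$, and call $u_i$ *weak* if $i\ge2$ and $x_i<\tau$. We select a set of *kept* children of $v$ in each of three cases.

*Case 1: $w_v\le\eta x_v$.* Keep only $u_1$. By Lemma 6(ii) and (18),
$$\Psi(v)\le\Psi(u_1)+C\eta w_v.$$

*Case 2: $w_v>\eta x_v$, and the weak strengths sum to at least $\eta w_v$.* Keep only $u_1$, and call $v$ *crowded*. Lemma 6(i), with $I'$ empty, gives
$$\Psi(v)\le\Psi(u_1)+Cw_v.$$
In Lemma 4, we have $W'\ge c\eta^2w_v$ and $W'/\tau\ge W'/\tau^\theta\ge c\eta^3n^\sigma$. Lemma 1(i) with a large $p$ gives $\max_v\ell_v^d\le n^{\sigma/2}$ w.h.p., which excludes the first alternative. The children that are not kept therefore cost at least
$$c\,\eta^{2+3\nu/d}\,n^{\sigma\nu/d}\,w_v.\tag{19}$$

*Case 3: neither of the above.* Keep all children that are not weak. Apply Lemma 6(i) with $t=t(x_v)$, letting $I$ consist of $u_1$ and the children of strength at least $\eta w_v$. No member of $I$ is weak.

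For $u\in I\setminus\{u_1\}$, we have $x_v/x_u\le\eta^{-2}$, and we use (18). For a kept child $u\in I'$, property (b) and (16) give $V_{t+1}(u)\le\Psi(u)$. The weak children and the maximum over $I'$ contribute at most $C\eta w_v$. Hence
$$\Psi(v)\le\sum_{u\text{ kept}}\Psi(u)+C\,\frac{\log\log n}{\log n}\,w_v.$$

Now start at $f$, move repeatedly to kept children, and stop at terminal nodes. The subtrees discarded on the way are disjoint. By (19), the energy budget and $\sigma\nu/d>\beta$, the values $w_v$ of the crowded nodes that we visit sum to $o(n)$. By (17), all other error terms also sum to $o(n)$.

Every kept child other than $u_1$ has strength at least $n^{\xi/\theta}$. So, again by (17), we reach at most $1+4n^{1-\xi/\theta}$ terminal nodes. Their subtrees are disjoint, and $\Psi=V_{h-1}$ at each of them by (c). Lemma 6(iii) gives
$$\Psi(f)\le(E_h+\epsilon)n+o(n),$$
uniformly over networks and strategies. If $x_f\ge n^{1-\xi}$, then $\Psi(f)=\min\{a_f,b_f\}$. Otherwise, this minimum is $o(n)$. The theorem now follows from (2). $\blacksquare$

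## VI. CONCLUSION

We have optimized the topology and the strategy of a detection tree jointly, under an energy constraint, for uniformly placed sensors with conditionally i.i.d. observations and noiseless links. The geometry limits the growth of group sizes to roughly the power $\theta$ per round of merging, and each round retains a fraction $1-1/D$ of the exponent. These two numbers determine the log-error probability up to constant factors. For one-bit links and sensing, and polynomial budgets other than the thresholds, the exponents of [4] are optimal among all trees and strategies. In the designs that attain them, the branching factor increases towards the root. This contrasts with the evidence in [4] favoring small branching factors above level 1 when energy is not constrained.

We have not determined the exact exponent at the thresholds $\beta=\beta_h$, for $D\ge3$, or for sensors that combine an unquantized observation with their received messages. Noisy links and correlated observations also remain to be studied.

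## APPENDIX

### A. Proof of Lemma 1

Bisect the cube repeatedly in all coordinates, keeping the resulting *dyadic cubes* of side at least 1. Choose $\epsilon>0$ with $\alpha^{-d}<1-\epsilon$. A dyadic cube of side $\ell$ is *overfull* if it has more than $2\ell^d$ sensors, and *underfull* if it has fewer than $(1-\epsilon)\ell^d$. Each event has probability at most $e^{-c\ell^d}$.

Multinomial counts are negatively associated [12]. Hence the number of cubes of either kind and of side $\ell$ has variance at most its mean, which is at most $ne^{-c\ell^d}$. The sum of $\ell^{p+d}$ over all overfull and underfull cubes thus has mean $O(n)$ and standard deviation $O(\sqrt n)$. It is at most $Cn$ w.h.p.

(i) Let $\ell_v$ be the side of the largest overfull cube whose distance from $v$ is at most its side, or 1 if there is none. If $\ell_v<r\le n^{1/d}$, the ball of radius $r$ meets at most $3^d$ dyadic cubes of the side that lies in $[r,2r)$, and none is overfull. This gives the bound $C_1r^d$, which is trivial for larger $r$.

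All nodes that take their value $\ell_v=\ell$ from one overfull cube lie within distance $C\ell$ of any one of them. By the bound just proved, they number at most $C\ell^d$. Hence $\sum_v\ell_v^p\le Cn$.

(ii) There is a constant $\ell_0$ such that a cube of side $\ell\ge\ell_0$ contains at most $(1-\epsilon)\ell^d$ lattice points. Process the dyadic cubes of side at least $\ell_0$ from the smallest to the largest. In each, match as many unmatched lattice points as possible to unmatched sensors.

After a cube that is not underfull has been processed, all its lattice points are matched. This applies in particular to the whole cube. A point matched at the first scale moves a bounded distance. A point matched later, in a cube of side $2\ell$, lies in an underfull cube of side $\ell$ and moves at most $2\sqrt d\,\ell$. Summing proves the claim. $\blacksquare$

### B. Proof of Lemma 3

(i) For $\lambda\in[0,1]$, let
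$$\psi_U(\lambda)=\min_{(a,b)\in U}\{\lambda a+(1-\lambda)b\}.$$
Then $\psi_{U+U'}=\psi_U+\psi_{U'}$ and $\psi_U(0)=\psi_U(1)=0$. Consider a bounded edge of $\operatorname{conv}U$, of width $a$ and height $b$. It makes $\psi_U'$ drop by $a+b$ at $\lambda=b/(a+b)$. The triangle that it forms with the origin has area $(a+b)\psi_U(\lambda)/2$. Summing over the edges and integrating by parts gives
$$H(U)=\frac12\int_0^1\psi_U'(\lambda)^2\,d\lambda.$$
The first inequality is now the triangle inequality in $L^2$.

The lower boundary of $\operatorname{conv}(U+U')$ consists of the edges of the two hulls, arranged by slope. Each appears translated by a vertex of the other hull. Suppose that an edge $e$ of $\operatorname{conv}U$ is translated by $P\in U'$. Since $U+U'\supseteq U+P$, the area vertically between $e+P$ and $U+U'$ is at most that between $e$ and $U$. Summing over all edges of both hulls gives the second inequality.

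(ii), (iii) Let $U\supseteq U'$, where $U$ has at most $D$ generators. Let $\varphi$ be the convex nonincreasing function whose epigraph in $\mathbb R_+^2$ is $\operatorname{conv}U'$. Let $S$ be the step function whose epigraph is $U$. Put
$$H=H(U'),\qquad P=\int(\varphi-S)^+,\qquad Q=\int(S-\varphi)^+.$$
Then $A(U)=H+Q-P$ and $Q\le\Delta(U')$.

The function $S$ is constant on each of at most $D$ intervals, and is zero on the last one. Split each interval into an initial part, where $\varphi>S$, and a final part, where $\varphi\le S$. Discard the empty parts, and also the final part of the last interval, where $\varphi=0$. For a part $I$ with endpoints $u<u'$, let
$$H_I=\int_I(\varphi-\varphi(u')).$$
The set $\operatorname{conv}U'$ is the sum of the epigraphs of the functions $a\mapsto(\varphi(u+a)-\varphi(u'))^+$. By (i), $\sqrt H\le\sum_I\sqrt{H_I}$.

On an initial part, $H_I\le\int_I(\varphi-S)$. On a final part, convexity gives
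$$H_I\le\int_I(\varphi(u)-\varphi)\le\int_I(S-\varphi).$$
There are at most $D$ initial parts and $D-1$ final parts, so
$$\sqrt H\le\sqrt{DP}+\sqrt{(D-1)Q}.\tag{20}$$
Taking $U'=U$, for which $P=0$ and $Q=\Delta(U)$, proves (ii).

For (iii), we may assume that $H+Q>0$. If $H\le(D-1)Q$, take $\mu^2=H/(H+Q)\le\rho$. Then
$$A(U)\le H+Q=\big(\mu\sqrt H+\sqrt{1-\mu^2}\sqrt Q\big)^2.$$
Otherwise, (20) gives
$$A(U)\le H+Q-\frac1D\big(\sqrt H-\sqrt{(D-1)Q}\big)^2=\big(\sqrt{\rho H}+\sqrt{(1-\rho)Q}\big)^2,$$
and we take $\mu=\sqrt\rho$. $\blacksquare$

### C. Proof of Proposition 2

*1) Reduction to a lattice.* Take a tree on the points of $\alpha\mathbb Z^d$ in the cube, rooted at the origin. Move its non-root vertices to sensors by Lemma 1(ii), with $p=\nu+d$. Let $k_z$ be the in-degree of $z$, and let $\delta_z$ be its displacement. The new energy is at most a constant times the old energy plus $C\sum_z(1+k_z)\delta_z^\nu$. We have
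$$k_z\delta_z^\nu\le k_z^{1+\nu/d}+\delta_z^{\nu+d}.$$
The links into $z$ come from distinct lattice points, so they already cost at least $ck_z^{1+\nu/d}$. The new energy is therefore at most $C$ times the old energy, plus $Cn$. After rescaling, it suffices to build the hierarchy on $\mathbb Z^d$.

Take a half-open cube of side $L_h$, with integer corners, centered as nearly as possible at the origin. Subdivide it successively into cubes of sides $L_{h-1},\dots,L_1$. The leaves are its lattice points outside $G\mathbb Z^d$. The sets
$$\mathcal Z_i=2^iG(2\mathbb Z+1)^d,\qquad i\ge1,$$
are disjoint subsets of $G\mathbb Z^d\setminus\{0\}$. For $j<h$, each cube of side $L_j$ will contain one level $j$ head, taken from $\mathcal Z_{2j-1}$. The route from that head to the next will use points of $\mathcal Z_{2j}$ in the enclosing cube of side $L_{j+1}$. Leaves link directly to their heads, at a total cost of at most $CnL_1^\nu$.

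We work from the top down. Consider a cube of side $L=L_{j+1}$ whose head $o$ has been chosen. It has $k=q^d$ subcubes of side $\ell=L_j$, where $q=L/\ell$. Let $g=2\cdot4^jG\le\ell$ be the spacing of $\mathcal Z_{2j}$.

*2) Separated directions.* We choose a point $o_i\ne o$ in each subcube so that the directions from $o$ differ pairwise by an angle of at least $\omega=c_0k^{-1/(d-1)}$. This can be done greedily for a small constant $c_0$.

Indeed, the directions from $o$ into a given subcube contain a spherical cap of radius $\vartheta=1/(2\sqrt d\,q)$, and $\omega\le\vartheta$. An earlier point that excludes part of this cap has a direction within $2\vartheta$ of its axis. It therefore lies within distance $\ell$ of a fixed line, and there are at most $Cq$ such points. Together, they exclude a set of measure at most
$$Cq\omega^{d-1}=Cc_0^{d-1}q^{1-d},$$
which is less than the measure of the cap if $c_0$ is small.

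The head of subcube $i$ is a point of $\mathcal Z_{2j-1}$ in that subcube, within distance $\sqrt d\,g$ of $o_i$.

*3) Disjoint routes.* For a large constant $C_2$, let
$$r(t)=C_2g^d(1+k/t^{d-1}),\qquad t_0=16C_2g^dk^{1/d},\qquad t_{m+1}=t_m+r(t_m).$$
Then $r(t)\le t/8$ for $t\ge t_0$. On each segment from $o$ to $o_i$, mark the points at distances $t_0,t_1,\dots$ from $o$. Process all marks in decreasing order of their distance $t$. Assign to each an unused point of $\mathcal Z_{2j}$ in the cube, within distance $r=r(t)$ of the mark.

Such a point exists. There are at least $c(r/g)^d$ candidates. An earlier mark that took a candidate lies within distance $2r$ of the present one, and each segment has $O(1)$ such marks. By the separation of directions, the number of segments involved is at most
$$C\big(1+k(r/t)^{d-1}\big)\le Cr^{d-1}(1+k/t^{d-1})=\frac C{C_2}(r/g)^d.$$
These constants $c$ and $C$ do not depend on $C_2$, so a candidate remains if $C_2$ is large.

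Route each head to $o$ through the points assigned to its segment, in order, or directly if the segment has no mark. The routes meet only at $o$.

*4) Energy.* The last hop of a route has length $O(t_0)$. The hop into the point assigned to the mark at $t_m$ has length at most $3r(t_m)$. Since $r$ changes by a bounded factor on $[t_m,t_{m+1}]$, one route costs at most
$$Ct_0^\nu+C\int_{k^{1/d}}^{2\sqrt dL}r(t)^{\nu-1}dt\le Cg^{d\nu}(\log L)\big(L+k^{\nu/d}+L^\nu\ell^{d(1-\nu)}\big).$$
Here we bounded the monotone function $t(k/t^{d-1})^{\nu-1}$ by its values at the endpoints, and integrated $dt/t$.

Recall that $\sigma_j=L/\ell^\theta$. From $\theta\le d$, we get $L\le\ell^d\sigma_j$ and $L^\nu\ell^{d(1-\nu)}\le\ell^d\sigma_j^\nu$. From $\theta\le1+d/\nu$, we get $k^{\nu/d}\le\ell^d\sigma_j^\nu$. There are at most $n/\ell^d$ heads of level $j$ in all. Summing over these heads and over $j$ gives (13). $\blacksquare$
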